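\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}

\title[Positive forms of Colombo's Pfaffian]{Subtraction-free and
sum-of-squares forms of Colombo's difference-power Pfaffian}
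\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 15A15; Secondary 13A50, 13F60, 15B48, 15B52}
\keywords{difference-power matrix, Pfaffian, apolarity, noncrossing basis,
theta function, sum of squares}

\begin{document}

\begin{abstract}
Let \(n=2m\), let \(d\ge n-1\) be odd, and put
\[
 P_d=(-1)^{\binom m2}\Pf\bigl[(\lambda_j-\lambda_i)^d\bigr]_{i,j=1}^n .
\]
Colombo's 1928 conjecture that \(P_d\ne0\) at distinct real nodes was
proved in 2026, and \(P_d\) is known to be positive at increasing nodes.
We ask whether this positivity comes from a polynomial identity, and we
show that it does in two ways.  First, \(P_d\) has nonnegative
coefficients in Kempe's basis of noncrossing products of differences.
These coefficients are bounded by those of
\(\prod_i(\lambda_{i+m}-\lambda_i)^d\), which gives a sharp
Hadamard-type inequality for Colombo's determinant.  Second, the
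quotient of \(P_d\) by the Vandermonde product is an explicit sum of
squares.  The first result is proved by passing to the symplectic group
of the apolar pairing, where the Pfaffian turns out to be a single theta
function of a cluster algebra.  This also extends Colombo's theorem to
all positive configurations of isotropic flags.
\end{abstract}

\maketitle
\tableofcontents

\section{Origin of the question, earlier work, and main results}
\label{sec:introduction}

\subsection{Colombo's Pfaffian and the question of cancellation}

Colombo \cite{Colombo} met the matrix
\(\Mat A_d(\vct\lambda)=[(\lambda_i-\lambda_j)^d]_{i,j=1}^n\) in a
boundary problem for hyperbolic equations.  He conjectured that it is
nonsingular when \(n\) is even, \(d\ge n-1\), and the real nodes are
distinct.  Throughout this paper \(n=2m\), and \(d\ge n-1\) is odd.  Put
\begin{equation}\label{eq:P}
 p_{ij}=\lambda_j-\lambda_i,\qquad
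 \Delta=\prod_{i<j}p_{ij},\qquad
 P_d=(-1)^{\binom m2}\Pf\bigl[p_{ij}^d\bigr],
\end{equation}
so that \(\det\Mat A_d=P_d^2\).  The Pfaffian has \((n-1)!!\) terms, and
about half of them carry a minus sign.

Invariant theory supplies a normal form for such expressions.  Label the
vertices of a convex polygon \(1,\ldots,n\).  A \emph{noncrossing
diagram} \(D\) is a multiset of chords, sides being allowed, such that no
two chords cross and each vertex lies on exactly \(d\) of them.  Let
\(p_D\) be the product of the \(p_{ij}\), \(i<j\), over the chords of
\(D\).  Ptolemy's relation
\begin{equation}\label{eq:ptolemy}
 p_{ik}p_{jl}=p_{ij}p_{kl}+p_{il}p_{jk}\qquad(i<j<k<l)
\end{equation}
turns any product of differences \(p_{ij}\), \(i<j\), that uses each
index \(d\) times into a sum of monomials \(p_D\).  These monomials are
linearly independent; see Kempe \cite{Kempe} and Kung--Rota
\cite{KungRota}.  Hence
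\[
 P_d=\sum_Dc_D\,p_D
\]
for unique integers \(c_D\).  We write \(f\preceq g\) if \(g-f\) is a
combination of the \(p_D\) with nonnegative coefficients.

\begin{example}[Four nodes]
With \(a=p_{12}p_{34}\) and \(c=p_{14}p_{23}\), one has
\[
 P_d=(a+c)^d-a^d-c^d=\sum_{k=1}^{d-1}\binom dk a^kc^{d-k}.
\]
Every negative term cancels.  This is more than positivity of values:
\(a^2-ac+c^2\) is positive at increasing nodes but has a negative
coefficient.
\end{example}

Our question is whether Colombo's theorem is always explained by an
identity of this kind.  \emph{Are all the integers \(c_D\) nonnegative?}
The question has a companion that does not refer to the order of the
nodes.  \emph{Is the symmetric polynomial \(P_d/\Delta\) a sum of squares
of polynomials?}

\subsection{Known sign results and the present theorems}

The even exponents in Colombo's conjecture are covered by
Dyn--Goodman--Micchelli \cite{DGM}.  For odd exponents,
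Li--Tie--Wang--Liu \cite{LTWL} proved \(P_d\ne0\) using apolarity and real
Waring rank.  Ma \cite{Ma} proved that \(P_d>0\) at increasing nodes by
integrating nonnegative spline determinants.  Both results concern the
values of \(P_d\).  At the threshold \(d=n-1\), Torelli's identity says
that \(P_d\) is a positive multiple of \(\Delta\) \cite{EhrenborgFox},
which answers both questions in that case.  Johnson \cite{Johnson}
recently obtained positivity and matching bounds for Pfaffians of convex
kernels related to central configurations.  The sign pattern here is
different, since \(\Pf[p_{ij}^d]\) is negative for four increasing nodes.

We answer both questions for all \(n\) and \(d\) as above.  For a subset
\(I\) of even size, let \(P_d[I]\) be \eqref{eq:P} formed from the nodes
indexed by \(I\).  Call a partition \(\cI\) of \(\{1,\ldots,n\}\)
\emph{antipodal} if each part is a union of pairs \(\{i,i+m\}\).

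\begin{theorem}[Noncrossing positivity]\label{thm:main}
The polynomial \(P_d\) is nonzero, and
\[
 0\preceq P_d\preceq\prod_{i=1}^mp_{i,i+m}^{\,d}.
\]
More generally, \(P_d\preceq\prod_{I\in\cI}P_d[I]\) for every antipodal
partition \(\cI\).
\end{theorem}

\begin{corollary}[Gaps and determinant inequalities]\label{cor:gaps}
Both \(P_d\) and \(\det\Mat A_d\) are polynomials with nonnegative integer
coefficients in the gaps \(\lambda_{i+1}-\lambda_i\).  If
\(\lambda_1<\cdots<\lambda_n\) and \(\cI\) is antipodal, then the
principal minors satisfy
\[
 0<\det\Mat A_d\le\prod_{I\in\cI}\det\Mat A_d[I]
 \le\prod_{i=1}^m(\lambda_{i+m}-\lambda_i)^{2d}.
\]
For fixed nodes, the ratio of \(\det\Mat A_d\) to the last product tends
to \(1\) as \(d\to\infty\).
\end{corollary}

\begin{theorem}[Sum of squares]\label{thm:sos}
Write \(d=n-1+2r\) and
\(\vct\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)\).  Let
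\(\Mat Z\) be an \(n\times m\) matrix of independent standard complex
Gaussian variables.  For all \(\vct\lambda\in\RR^n\),
\begin{equation}\label{eq:sos}
 P_d=C\,\Delta\;\EE\bigl|\det[\Mat Z,\vct\Lambda\Mat Z]\bigr|^{2r},
 \qquad
 C=\prod_{j=0}^{m-1}\binom dj\Bigl(\frac{j!}{(j+r)!}\Bigr)^2 .
\end{equation}
Consequently \(P_d/\Delta=C\sum_\kappa\kappa!\,g_\kappa^2\), where
\(g_\kappa\in\mathbb Z[\vct\lambda]\) is the coefficient of
\(\prod z_{ij}^{\kappa_{ij}}\) in
\(\det[\Mat Z,\vct\Lambda\Mat Z]^r\), and
\(\kappa!=\prod\kappa_{ij}!\).
\end{theorem}

The closest precedents for \eqref{eq:sos} are the unitary integrals of
Gross--Richards \cite{GrossRichards} and Kieburg--Kuijlaars--Stivigny
\cite[Theorem~2.3]{KKS}.  They represent determinants of powers, so in the
present setting they concern \(P_d^2\) and not its square root.

\subsection{Outline of the proofs}

As in \cite{LTWL}, we regard \([p_{ij}^d]\) as a Gram matrix for the
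apolar pairing.  We then replace the pure powers by arbitrary decorated
flags for the symplectic group of that pairing.
Section~\ref{sec:tools} recalls the theta basis of functions on
configurations of flags, which is the one deep external input.  It also
shows that multilinear theta functions restrict to nonnegative
combinations of the \(p_D\), up to a scalar.  In
Section~\ref{sec:theta}, every theta function occurring in the Pfaffian
is shown to vanish when two neighbouring vectors coincide.  It is then
alternating, so it is the Pfaffian itself.
Section~\ref{sec:quotient} proves Theorem~\ref{thm:sos} by an induction
that does not use cluster algebras.  Section~\ref{sec:completion}
finishes Theorem~\ref{thm:main} and Corollary~\ref{cor:gaps}, and treats
positive flags and repeated nodes.

\section{Brackets, decorated flags, and theta functions}
\label{sec:tools}

We work with linear forms \(L_i=\alpha_iX+\beta_iY\) and brackets
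\(p_{ij}=\alpha_i\beta_j-\alpha_j\beta_i\).  The choice
\(L_i=X+\lambda_iY\) recovers \eqref{eq:P}.  The \(p_D\) form a basis of
the \(\SL_2\)-invariant polynomials that are homogeneous of degree \(d\)
in each \(L_i\) \cite{KungRota}.  In this section and the next,
\(m\ge2\).

\subsection{Noncrossing monomials and triangulations}

We count the sides of the polygon among the chords of a triangulation
\(T\).  The \(2n-3\) brackets \(p_e\), \(e\in T\), are algebraically
independent, and every bracket is a Laurent polynomial in them.  The
next lemma is the atomic basis property in type \(A\), due to Cerulli
Irelli \cite{Cerulli}; see also Dupont--Thomas \cite{DupontThomas}.  We
include a proof that keeps the sides as variables.

\begin{lemma}[Triangulation test]\label{lem:atomic}
Let \(f=\sum_Df_Dp_D\).  If the Laurent expansion of \(f\) has nonnegative
coefficients for every triangulation, then \(f\succeq0\).
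\end{lemma}

\begin{proof}
Fix \(D\) and a triangulation \(T\) containing its chords.  It suffices to
show that \(p_D\) does not occur in the expansion of \(p_{D'}\) when
\(D'\ne D\).  This is clear if all chords of \(D'\) lie in \(T\).
Otherwise choose a chord \(\gamma\) of \(D'\) outside \(T\).  Put
\(\delta_e=1\) if \(e\) crosses \(\gamma\), put \(\delta_\gamma=-1\), and
put \(\delta_e=0\) for all other chords.  For \(i<j<k<l\),
\begin{equation}\label{eq:tropical}
 \delta_{ik}+\delta_{jl}
 =\max\{\delta_{ij}+\delta_{kl},\ \delta_{il}+\delta_{jk}\}.
\end{equation}
To check this, mark the endpoints of \(\gamma\) by \(0\) and its two sides
by \(\pm\).  Up to symmetry the four vertices have one of the patterns
\[
 {+}{+}{+}{+},\quad {+}{+}{+}{-},\quad {+}{+}{-}{-},\quad 0{+}{+}{+},\quad
 0{+}{+}{-},\quad 00{+}{+},\quad 0{+}0{-},
\]
and both sides equal \(0,1,2,0,1,0,0\) respectively.

Give \(p_e\) the degree \(\delta_e\ge0\) for \(e\in T\), and let \(\deg\)
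denote top degree.  Every chord is reached from \(T\) by flips, and
\eqref{eq:ptolemy} involves no subtraction.  Hence \eqref{eq:tropical}
gives \(\deg p_e=\delta_e\) for all chords.  No chord of \(D'\) crosses
\(\gamma\), so \(\deg p_{D'}<0\le\deg p_D\).
\end{proof}

\subsection{The apolar pairing and its flags}

Let \(V=\CC[X,Y]_d\), of dimension \(2N=d+1\ge n\), with basis
\(e_a=\binom daX^{d-a}Y^a\).  The apolar pairing is given by
\(\langle e_a,e_{d-a}\rangle=(-1)^a\binom da\), all other pairings of
basis vectors being zero.  It is symplectic, and the binomial theorem
gives
\begin{equation}\label{eq:apolar}
 \langle L_i^d,L_j^d\rangle=p_{ij}^d .
\end{equation}
The group \(G=\Sp(V)\) contains \(\SL_2\), acting by substitution.  Let
\(H\) be the diagonal torus of \(G\).  Let \(U\) and \(U^-\) be the
unitriangular subgroups that raise and lower the index \(a\), and put
\(B^-=HU^-\).  The operator \(E=Y\partial_X\) sends \(e_a\) to
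\((a+1)e_{a+1}\) for \(a<d\).  It is the sum of simple root vectors
\(E_1,\ldots,E_N\), where \(E_i\) agrees with \(E\) on \(e_{i-1}\) and
\(e_{d-i}\) and kills the other basis vectors.  We write \(s_i\) for the
simple reflections and \(w_0\) for the longest element of the Weyl group.

A \emph{decorated flag} is a point of \(\cF=G/U^-\).  The torus \(H\) acts
on \(\cF\) from the right.  Two points \(gU^-\) and \(g'U^-\) have
\emph{relative position} \(w\) if \(g^{-1}g'\in B^-wB^-\), and they are
\emph{opposite} if \(w=w_0\).  Define
\[
 v(gU^-)=ge_0\quad(g\in G),\qquad \phi(gX)=gU^-\quad(g\in\SL_2).
\]
The map \(\phi\) is well defined on nonzero linear forms, and
\(v(\phi(L))=L^d\).  Nonproportional forms give opposite flags.

Let \(R\) be the ring of \(G\)-invariant regular functions on the open set
of \((F_1,\ldots,F_n)\in\cF^n\) where cyclically consecutive flags are
opposite.  It is graded by the characters of \(H^n\), which we call
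\emph{weights}.  We abbreviate \(v_j=v(F_j)\).

If \(F_n\) is opposite to all the other flags, a unique element of \(G\)
brings the configuration to the form
\begin{equation}\label{eq:normal}
 F_j=u_1\cdots u_{j-1}h_jU^-\quad(1\le j<n),\qquad F_n=\phi(Y),
\end{equation}
with \(u_j\in U\) and \(h_j\in H\).  Choose \(n-2\) reduced words for
\(w_0\), called \emph{blocks}, and concatenate them into
\((i_1,\ldots,i_K)\).  The substitution
\begin{equation}\label{eq:lusztig}
 u_j=\prod_{k\text{ in block }j}\exp(t_kE_{i_k})
\end{equation}
defines the \emph{Lusztig coordinates} \((h,t)\).  For a reduced word of
any element \(w\), such a product with nonzero parameters is an open
embedding with dense image in \(U\cap B^-wB^-\) \cite{FZ}.  We write
\(k^+\) for the next position after \(k\) that carries the letter
\(i_k\), if there is one.

A configuration is \emph{positive} if it has Lusztig coordinates with all
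\(t_k>0\) \cite{Lusztig,FG}.  No condition is placed on the \(h_j\).

\begin{example}[A reference configuration]\label{ex:reference}
Let \(L^\circ=(X,X+Y,\ldots,X+(n-2)Y,Y)\).  All its brackets \(p_{ij}\),
\(i<j\), are positive.  Its image under \(\phi\) has the form
\eqref{eq:normal} with \(h_j=1\) and \(u_j=\exp E\).  This configuration
is positive, because \(\exp(E_1+\cdots+E_N)\) is totally positive
\cite[\S5.9]{Lusztig}.
\end{example}

\subsection{The theta basis}

For a seed with variables \(x_a\), frozen ones included, and exchange
matrix \((b_{ak})\), put \(\hat y_k=\prod_ax_a^{b_{ak}}\) for each mutable
index \(k\).

\begin{theorem}[Cluster structure and theta basis]\label{thm:cluster}
The ring \(R\) is an upper cluster algebra with its frozen variables
inverted.  It has a linear basis \(\Theta\), and the following statements
hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item In every seed, each \(\vartheta\in\Theta\) has the form
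\(x^g\,\Psi(\hat y)\), where \(x^g\) is a Laurent monomial and \(\Psi\) is
a polynomial with nonnegative coefficients and constant term \(1\).
Distinct elements of \(\Theta\) have distinct exponents \(g\).
\item A product of elements of \(\Theta\) is a nonnegative combination of
elements of \(\Theta\).
\item The shift
\(\sigma(F_1,\ldots,F_n)=(F_2,\ldots,F_n,-F_1)\) permutes \(\Theta\).
\item Each triangulation \(T\) has a seed in which every variable is
homogeneous and depends only on the flags at the corners of one triangle
of \(T\).
\item For each choice of blocks there is a seed whose variables are
nonzero constants times Laurent monomials in \((h,t)\), and whose
\(\hat y\)-variables are the ratios \(t_k/t_{k^+}\).
\end{enumerate}
\end{theorem}

\begin{proof}[Sources and conventions]
The seeds in (d), their mutation equivalence, and the invariance of the
cluster structure under \(\sigma\) are due to Le \cite{Le} for classical
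groups and to Goncharov--Shen \cite{GS} for all groups and reduced words.
The upper cluster algebra is identified with \(R\) by
Ishibashi--Oya--Shen \cite[\S4]{IOS}, following Shen--Weng \cite{SW}.

The seed in (e) belongs to the triangulation by the diagonals at vertex
\(n\), with that vertex distinguished in every triangle.  Its mutable part
is that of the double Bott--Samelson cell of \((i_1,\ldots,i_K)\).  The
cluster Poisson coordinates of this cell are ratios of consecutive
Lusztig parameters with the same letter \cite[\S3.2]{SW}, and they pull
back to the \(\hat y_k\).  These ratios are independent, so the exchange
matrix has full rank.  It has a maximal green sequence \cite[\S4.1]{SW}.
Negating all exchange matrices preserves these facts and inverts every
\(\hat y_k\); we choose the sign that gives \(t_k/t_{k^+}\).

Under full rank and the existence of a maximal green sequence, the theta
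functions of Gross--Hacking--Keel--Kontsevich form a basis satisfying (a)
and (b) \cite[Theorem~0.3, Proposition~0.14, and \S3]{GHKK}.  This basis
does not depend on the initial seed, which gives (c).
\end{proof}

The first \(n-1\) factors of \(H^n\) rescale the \(h_j\) and fix \(t\).
The last factor also rescales each \(t_k\) by the simple root of index
\(i_k\).  Thus monomials in \((h,t)\) are homogeneous, and those of weight
zero are exactly the Laurent monomials in the ratios \(t_k/t_{k^+}\).  By
(a) and (e), every theta function is homogeneous.

\begin{lemma}[Values at positive configurations]\label{lem:values}
At a positive configuration, the variables of every seed are nonzero and
its \(\hat y\)-variables are positive.  No theta function vanishes there,
and two theta functions of the same weight have a positive ratio.
\end{lemma}

\begin{proof}
The first assertion holds in the seed (e).  A mutation replaces \(x_k\) by
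a Laurent monomial times \(1+\hat y_k\), and it transforms the
\(\hat y\)-variables without subtraction.  So the assertion holds in all
seeds, and (a) gives nonvanishing.  If \(x^g\Psi\) and \(x^{g'}\Psi'\) have
the same weight, then in the seed (e) the monomial \(x^{g-g'}\) is a
constant times a Laurent monomial in the \(\hat y_k\).  The constant is
\(1\), since the \(x_a\) are algebraically independent.
\end{proof}

If \(f\in R\) is a multilinear form in \(v_1,\ldots,v_n\), put
\(f^\flat=f(L_1^d,\ldots,L_n^d)\).  This is an \(\SL_2\)-invariant of
degree \(d\) in each \(L_i\), hence a combination of the \(p_D\).

\begin{lemma}[Restriction to pure powers]\label{lem:restriction}
Let \(f\) be a multilinear form in \(v_1,\ldots,v_n\) that is a scalar
multiple of a theta function.  If \(f^\flat(L^\circ)>0\), then
\(f^\flat\succeq0\).
\end{lemma}

\begin{proof}
Fix \(T\), take the seed in (d), and substitute \(F_i=\phi(L_i)\).  Each
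variable becomes an \(\SL_2\)-invariant rational function of three linear
forms, homogeneous in each.  It is nonzero by Example~\ref{ex:reference}
and Lemma~\ref{lem:values}.  Its total degree is even because
\(-1\in\SL_2\), so a Laurent monomial in the three brackets has the same
three degrees.  The quotient is constant, since
\(\SL_2\times(\CC^\times)^3\) has a dense orbit on triples of linear
forms.

Thus each \(x_a\), and each \(\hat y_k\), becomes a nonzero constant times
a Laurent monomial in the \(p_e\), \(e\in T\).  For \(\hat y_k\) the
constant is positive, as evaluation at \(L^\circ\) shows.  By (a),
\(f^\flat\) is a scalar times a Laurent polynomial with nonnegative
coefficients.  The scalar is positive because \(f^\flat(L^\circ)>0\).
Now apply Lemma~\ref{lem:atomic}.
\end{proof}

\section{The symplectic Pfaffian: a single theta function}
\label{sec:theta}

We say that \(\vartheta\in\Theta\) \emph{occurs} in \(f\in R\) if its
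coefficient in \(f\) is nonzero.  A set \(S\subseteq\{1,\ldots,K\}\) is
\emph{initial} if \(k^+\in S\) implies \(k\in S\).  By
Theorem~\ref{thm:cluster}(e), each nonzero \(f\in R\) is a Laurent
polynomial in \((h,t)\).  Let \(\nu_S(f)\) be the least total degree of
its monomials in the variables \(t_k\), \(k\in S\).

The following triangularity argument is the one used for optimized seeds
in \cite[\S9]{GHKK}.  A general valuative independence theorem is proved
in \cite{CMMM}, but we do not need it.

\begin{lemma}[No cancellation of lowest terms]\label{lem:valuation}
If \(S\) is initial and \(\vartheta\) occurs in \(f\), then
\(\nu_S(\vartheta)\ge\nu_S(f)\).
\end{lemma}

\begin{proof}
Each \(\hat y_k=t_k/t_{k^+}\) has nonnegative \(S\)-degree, so
\(\nu_S(x^g\Psi(\hat y))=\nu_S(x^g)\).  Write \(g'<g\) if \(x^{g-g'}\) is a
nonempty product of \(\hat y\)-variables.  This is a strict partial order,
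because these variables are multiplicatively independent.  Among the
theta functions that occur in \(f\) and have the least value of
\(\nu_S\), choose one whose exponent \(g\) is minimal.  If \(x^g\) appeared
in another theta function occurring in \(f\), with exponent \(g'\), we
would have \(g'<g\) and \(\nu_S(x^{g'})\le\nu_S(x^g)\).  This contradicts
the choice of \(g\).  Hence \(x^g\) appears in \(f\), and
\(\nu_S(f)\le\nu_S(x^g)\le\nu_S(\vartheta)\).
\end{proof}

\begin{lemma}[Inherited properties]\label{lem:inherit}
Let \(f\in R\) be a multilinear form in the vectors \(v_i\), \(i\in I\),
and let \(\vartheta\) occur in \(f\).  Then \(\vartheta\) is a multilinear
form in the same vectors.  If \(S\) is initial and \(f\) vanishes on
setting \(t_k=0\) for all \(k\in S\), then so does \(\vartheta\).
\end{lemma}

\begin{proof}
We first show that \(\vartheta\) is regular on the smooth variety
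\(\cF^n\).  Its possible polar divisors are the closures of the loci where
two cyclically consecutive flags have relative position \(s_iw_0\).  By
Theorem~\ref{thm:cluster}(c), applied to \(f\) and \(\vartheta\) together,
we may suppose that these flags are \(F_1\) and \(F_2\).  In the normal
form \eqref{eq:normal}, the divisor is then the closure of the locus
\(u_1\in U\cap B^-s_iw_0B^-\).

Choose the first block to begin with \(i\).  Its other letters form a
reduced word for \(s_iw_0\), so \eqref{eq:lusztig} maps the hyperplane
\(t_1=0\) onto a dense subset of the divisor.  If \(\vartheta\) had a pole
there, \(1/\vartheta\) would be regular and zero at a general point of
this hyperplane, giving \(\nu_{\{1\}}(\vartheta)<0\).  But \(f\) is
polynomial in \(t\), and Lemma~\ref{lem:valuation} gives
\(\nu_{\{1\}}(\vartheta)\ge0\).  Hence \(\vartheta\) is regular.

By the Borel--Weil theorem, the regular functions on \(\cF\) of weight
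zero are constant, and those with the weight of the coordinates of \(v\)
are the linear forms in \(v\).  Since \(\vartheta\) has the same weight as
\(f\), the first assertion follows.  Both functions are now polynomial in
\(t\), so the vanishing in the second assertion means \(\nu_S\ge1\).  It
passes to \(\vartheta\) by Lemma~\ref{lem:valuation}.
\end{proof}

For a nonempty set \(I\subseteq\{1,\ldots,n\}\) of even size, define
\[
 \Omega_I=(-1)^{\binom{|I|/2}2}
 \Pf\bigl[\langle v_i,v_j\rangle\bigr]_{i,j\in I},
 \qquad \Omega=\Omega_{\{1,\ldots,n\}} .
\]
This is an alternating multilinear form, and it is nonzero because
\(|I|\le\dim V\).  By \eqref{eq:apolar}, \(\Omega^\flat=P_d\).

\begin{proposition}\label{prop:theta}
Each \(\Omega_I\) is a scalar multiple of a theta function.
\end{proposition}

\begin{proof}
Let \(\vartheta\) occur in \(\Omega_I\).  By Lemma~\ref{lem:inherit}, it
is a \(G\)-invariant multilinear form in the \(v_i\), \(i\in I\).  By the
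first fundamental theorem for the symplectic group, such forms are
spanned by products of pairings.  Antisymmetrizing shows that the
alternating ones are multiples of \(\Omega_I\).  It therefore suffices to
prove that \(\vartheta\) is alternating.  This is automatic if \(|I|=2\).

Let \(|I|\ge4\), and let \(a<b\) be consecutive elements of \(I\).  We
claim that \(\vartheta=0\) whenever \(v_a=v_b\).  The shift \(\sigma\)
permutes \(\Theta\) and carries \(\Omega_I\) to \(\pm\Omega_{I'}\), where
\(I'\) is the rotated set.  So we may assume that \(a=1\), and then
\(b<n\).  Let \(S\) consist of the first \(b-1\) blocks, and set \(t_k=0\)
on \(S\).  Then \(v_1\) and \(v_b\) are multiples of \(e_0\), so
\(\Omega_I\) vanishes.  By Lemma~\ref{lem:inherit}, \(\vartheta\) vanishes
too.

In this specialization \(v_n=e_d\).  The tuple
\((v_{b+1},\ldots,v_{n-1})\) ranges over a dense subset of
\(V^{n-1-b}\), because the unrestricted \(u_j\) are general in \(U\) and
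\(UHe_0\) is dense in \(V\).  The group \(G\) is transitive on pairs of
vectors with pairing \(1\).  Invariance and multilinearity now give the
claim.  Thus \(\vartheta\) changes sign under every transposition of
consecutive arguments, and it is alternating.
\end{proof}

\begin{proposition}\label{prop:comparison}
For each antipodal partition \(\cI\), there is a finite expansion
\begin{equation}\label{eq:comparison}
 \prod_{I\in\cI}\Omega_I=\Omega+\sum_sf_s
\end{equation}
in which every \(f_s\) is multilinear in \(v_1,\ldots,v_n\), is a scalar
multiple of a theta function, and satisfies \(f_s/\Omega>0\) at all
positive configurations.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:theta} and Theorem~\ref{thm:cluster}(b), the
product is a scalar times a nonnegative combination of theta functions.
Its terms are multilinear by Lemma~\ref{lem:inherit}, and they have
positive ratios at positive configurations by Lemma~\ref{lem:values}.  Let
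\(\vartheta_0\) be the theta function proportional to \(\Omega\).  It
remains to show that \(\vartheta_0\) does not occur in
\(\prod_I\Omega_I-\Omega\).

For a perfect matching \(\pi\), put
\(\omega_\pi=\prod_{\{i<j\}\in\pi}\langle v_i,v_j\rangle\).  Let \(\pi_0\)
be the matching by the pairs \(\{i,i+m\}\).  Our signs make
\(\omega_{\pi_0}\) appear with coefficient \(+1\) in the Pfaffian
expansions of both \(\Omega\) and \(\prod_I\Omega_I\).  So it suffices to
show that \(\vartheta_0\) does not occur in \(\omega_\pi\) for
\(\pi\ne\pi_0\).  Such a matching has a chord of cyclic length less than
\(m\).  Since \(\sigma\) fixes \(\vartheta_0\), we may assume that this
chord is \(\{1,b\}\) with \(b\le m\).

Let \(S\) be the initial set of positions of the letter \(N\) in the first
\(m-1\) blocks, and set \(t_k=0\) on \(S\).  Then \(u_1,\ldots,u_{m-1}\)
preserve the isotropic subspace spanned by \(e_0,\ldots,e_{N-1}\).  This
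subspace contains \(v_1,\ldots,v_m\), so \(\omega_\pi=0\).

On the other hand, \(\Omega\) does not vanish identically under this
specialization.  Every reduced word for \(w_0\) contains
\((j,j-1,\ldots,1)\) as a subword.  As \(m\le N\), we may therefore still
choose
\[
 u_j=\exp(E_j)\exp(E_{j-1})\cdots\exp(E_1)\qquad(1\le j<m).
\]
Then \(v_1,\ldots,v_m\) is a triangular basis of the span of
\(e_0,\ldots,e_{m-1}\), and \(v_n=e_d\).  The remaining vectors range over
a dense subset of \(V^{m-1}\).  As a polynomial in these vectors,
\(\Omega\) is nonzero at \((e_{d-1},\ldots,e_{d-m+1})\).
Lemma~\ref{lem:inherit} now shows that \(\vartheta_0\) cannot occur in
\(\omega_\pi\).
\end{proof}

\section{The Vandermonde quotient: an interlacing recursion}
\label{sec:quotient}

We use the following classical law; see Baryshnikov
\cite[\S4]{Baryshnikov}.  Let a Hermitian matrix have eigenvalues
\(\lambda_1<\cdots<\lambda_{\ell+1}\), and let \(\vct q\) be a uniformly
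distributed unit vector in \(\CC^{\ell+1}\).  The ordered eigenvalues
\(\vct\mu\) of its compression to \(\vct q^\perp\) have density
\begin{equation}\label{eq:corner}
 \ell!\,\frac{\Delta(\vct\mu)}{\Delta(\vct\lambda)}
 \quad\text{on}\quad
 J=\prod_{i=1}^{\ell}(\lambda_i,\lambda_{i+1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Fix \(r\), and write \(\doteq\) for equality up to a positive factor
depending only on \(m\) and \(r\).  For real forms
\(L_i=\alpha_iX+\beta_iY\), put
\[
 \Phi_m=\EE\,\bigl|\det[\alpha_i\vct z_i,\ \beta_i\vct z_i]_{i=1}^n
 \bigr|^{2r},
\]
where \(\vct z_i\) is the \(i\)-th row of \(\Mat Z\).  We prove
\(P_d\doteq\Delta\Phi_m\) by induction on \(m\).  For \(m=1\) the
determinant is \(z_1z_2p_{12}\), and the assertion is clear.

Let \(m\ge2\).  Both sides are \(\SL_2(\RR)\)-invariant polynomials of
degree \(d\) in each \(L_i\).  It is therefore enough to take \(L_n=Y\) and
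\(L_i=X+\lambda_iY\) for \(i<n\), with
\(\lambda_1<\cdots<\lambda_{n-1}\).  Then \(p_{in}=1\) for \(i<n\).  We use
\eqref{eq:corner} with \(\ell=n-2\).

\emph{The Pfaffian side.}  For \(i=n-2,\ldots,1\), subtract row and column
\(i\) of \([p_{ij}^d]\) from row and column \(i+1\).  The last column
becomes \((1,0,\ldots,0)^{\mathsf T}\).  So the Pfaffian equals that of the
middle block, whose entries are
\[
 -d(d-1)\int_{\lambda_i}^{\lambda_{i+1}}\int_{\lambda_j}^{\lambda_{j+1}}
 (t-s)^{d-2}\,dt\,ds\qquad(1\le i,j\le n-2).
\]
Each index appears once in each term of a Pfaffian, so the integrals can
be taken outside.  Since \(\binom m2=\binom{m-1}2+m-1\), we obtain
\begin{equation}\label{eq:recursion}
 P_d=\bigl(d(d-1)\bigr)^{m-1}\int_JP_{d-2}(\vct\mu)\,d\vct\mu,
\end{equation}
where \(P_{d-2}(\vct\mu)\) has \(n-2\) nodes and the same value of \(r\).

\emph{The Gaussian side.}  The last row of the determinant is
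\((0,\vct z_n)\).  Multiply \(\Mat Z\) on the right by a unitary matrix
that depends only on \(\vct z_n\) and takes it to
\((0,\ldots,0,|\vct z_n|)\).  This preserves the modulus of the determinant
and the conditional law of the other rows.  With
\(\vct\Lambda'=\operatorname{diag}(\lambda_1,\ldots,\lambda_{n-1})\),
expansion along the last row gives
\[
 \Phi_m\doteq\EE\bigl|\det[\vct w,\Mat W,\vct\Lambda'\Mat W]\bigr|^{2r}.
\]
Here \([\Mat W,\vct w]\) is an \((n-1)\times m\) Gaussian matrix with last
column \(\vct w\).  Apply Gram--Schmidt to it.  The resulting orthonormal
frame \([\Mat Q,\vct q]\) is uniformly distributed and independent of the
triangular factor.  Column operations give
\[
 \Phi_m\doteq\EE\bigl|\det[\vct q,\Mat Q,\vct\Lambda'\Mat Q]\bigr|^{2r}.
\]
Let \(\Mat M\) be the compression of \(\vct\Lambda'\) to
\(\vct q^\perp\).  The last determinant has the same modulus as
\(\det[\Mat Q,\Mat M\Mat Q]\), computed in an orthonormal eigenbasis of
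\(\Mat M\).  Given \(\vct q\), the frame \(\Mat Q\) is uniform in
\(\vct q^\perp\).  By Gram--Schmidt again, the conditional expectation is
\(\doteq\Phi_{m-1}(\vct\mu)\), where \(\vct\mu\) is the spectrum of
\(\Mat M\).  Now \eqref{eq:corner}, the induction hypothesis, and
\eqref{eq:recursion} give
\[
 \Delta\Phi_m\doteq\int_J\Delta(\vct\mu)\Phi_{m-1}(\vct\mu)\,d\vct\mu
 \doteq\int_JP_{d-2}(\vct\mu)\,d\vct\mu\doteq P_d .
\]

\emph{The constant.}  Take \(L_i=X+a_iY\) and \(L_{m+i}=Y-b_iX\) for
\(1\le i\le m\), and let \(\vct a,\vct b\to0\).  Then
\(\Delta/(\Delta(\vct a)\Delta(\vct b))\to1\).  We have
\(L_i^d=\sum_ca_i^ce_c\) and \(L_{m+i}^d=\sum_cb_i^c(-1)^ce_{d-c}\).  By
\eqref{eq:apolar}, \(P_d\) is an alternating multilinear function of these
vectors.  Hence
\[
 \frac{P_d}{\Delta(\vct a)\Delta(\vct b)}\longrightarrow
 \prod_{c=0}^{m-1}\bigl\langle e_c,(-1)^ce_{d-c}\bigr\rangle
 =\prod_{c=0}^{m-1}\binom dc .
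\]
At \(\vct a=\vct b=0\), the determinant in \(\Phi_m\) is a product of two
independent Gaussian determinants of order \(m\).  The squared modulus of
each is a product of independent gamma variables of shapes
\(1,\ldots,m\).  Thus \(\Phi_m=\prod_{j=0}^{m-1}((j+r)!/j!)^2\) there,
which proves \eqref{eq:sos}.

Finally, distinct monomials \(\prod z_{ij}^{\kappa_{ij}}\) are orthogonal
for the Gaussian measure, with squared norms \(\kappa!\).  This gives the
sum of squares.
\end{proof}

\section{Completion, positive flags, and repeated nodes}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \(m=1\) we have \(P_d=p_{12}^d\).  Let \(m\ge2\).  Apply
Proposition~\ref{prop:comparison} to the partition into pairs
\(\{i,i+m\}\), and evaluate at the configuration of
Example~\ref{ex:reference}.  The left side of \eqref{eq:comparison} is
positive there, and the right side is a positive multiple of \(\Omega\).
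Hence \(P_d(L^\circ)=\Omega^\flat(L^\circ)>0\).
Proposition~\ref{prop:theta} and Lemma~\ref{lem:restriction} give
\(P_d\succeq0\).

For an arbitrary antipodal partition, we now have
\(f_s^\flat(L^\circ)>0\) for each term of \eqref{eq:comparison}.
Lemma~\ref{lem:restriction} gives
\[
 \prod_{I\in\cI}P_d[I]-P_d=\sum_sf_s^\flat\succeq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gaps}]
The \(c_D\) are nonnegative integers, and each \(p_{ij}\) with \(i<j\) is a
sum of gaps.  This proves the first assertion.  At increasing nodes every
\(p_D\) is positive.  The inequalities follow by applying
Theorem~\ref{thm:main} to all the nodes and to each part \(I\), and then
squaring.

Any matching other than the antipodal one has two chords that do not
cross.  By \eqref{eq:ptolemy}, replacing them by the crossing pair
strictly increases the product of the brackets.  So the antipodal term
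dominates \(P_d\) as \(d\to\infty\).
\end{proof}

Proposition~\ref{prop:comparison} applies to all positive configurations,
not only to those that come from pure powers.

\begin{proposition}[Colombo's theorem for positive flags]
Let \(4\le n=2m\le2N\).  If \(v_1,\ldots,v_n\) span the lines of a positive
\(n\)-tuple of isotropic flags in a symplectic space of dimension \(2N\),
then
\[
 0<\frac{(-1)^{\binom m2}\Pf[\langle v_i,v_j\rangle]}
 {\prod_{i=1}^m\langle v_i,v_{i+m}\rangle}\le1 .
\]
In particular, these vectors span a symplectic subspace of dimension
\(n\).
\end{proposition}

\begin{proof}
Identify the space with \(V\) for \(d=2N-1\).  By
Proposition~\ref{prop:theta} and Lemma~\ref{lem:values}, \(\Omega\ne0\).
For the partition into pairs, \eqref{eq:comparison} shows that the
reciprocal of the displayed ratio is \(1+\sum_sf_s/\Omega\ge1\).
\end{proof}

This covers any \(n\) cyclically ordered points on the limit curve of a
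Hitchin representation in \(\mathrm{PSp}(2N,\RR)\), since the flag curves
of these representations are positive \cite{FG}.  Colombo's matrix is the
case of the rational normal curve.

\begin{proposition}[Repeated nodes]
Let \(d>n-1\).  The polynomial \(P_d/\Delta\) vanishes at
\(\vct\lambda\in\RR^n\) if and only if more than \(m\) of the nodes
coincide.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:sos}, it vanishes exactly when
\(\det[\Mat Z,\vct\Lambda\Mat Z]=0\) for every \(\Mat Z\).  If \(m+1\) nodes
coincide, the corresponding rows lie in an \(m\)-dimensional space, and
the determinant is zero.  Otherwise, after sorting the nodes,
\(\lambda_i<\lambda_{i+m}\) for all \(i\le m\).  Taking
\(\vct z_i=\vct z_{i+m}\) to be the \(i\)-th unit vector gives the nonzero
value \(\prod_i(\lambda_{i+m}-\lambda_i)\).
\end{proof}

\begin{remark}[Scope]
For even \(d\), the matrix \(\Mat A_d\) is symmetric and has no Pfaffian.
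We make no claim about a noncrossing or sum-of-squares form of its
determinant.  For odd \(d\), we have not decided whether the quotient
\(P_d/\Delta\) also has nonnegative noncrossing coefficients.
\end{remark}

\end{document}
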